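\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}

\def \bR {\mathbb{R}}
\def \eps {\varepsilon}
\def \prox {{\rm Prox}}
\def \diag {{\rm diag}}

\begin{document}

\title{\bf On the Number of Initial Values Needed by Iteratively Reweighted $\ell_1$ Algorithms for the Piece-wise Exponential Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iteratively reweighted $\ell_1$ (IRL1) algorithm may miss the scalar proximal point of the piece-wise exponential (PiE) penalty, but Lin, Li, and Liu showed that one of two initial values always leads to it. We ask how many initial values are needed when $n$ variables are coupled by a positive definite matrix $Q$, as in penalized least squares, and the initial weights are fixed before the data are seen. A finite list exists for every $Q$ if and only if $n\le2$. For $n\ge3$ there are open sets of matrices, arbitrarily close to a multiple of the identity, for which accuracy $\eps$ in the objective requires at least of order $\ln(1/\eps)$ initial values if $n=3$, and $\eps^{-(n-3)/2}$ if $n\ge4$, however long the algorithm is run. For these matrices, uniformly random initial weights need exactly of order $\eps^{-n/2}$ restarts on the worst data. In contrast, for every $Q$ with $n\ge3$ an explicit list of $O(\eps^{-(n-2)/2})$ initial values serves all data.
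\end{abstract}

\section{Introduction}

Sparse models in signal processing and statistics are often fitted with a concave surrogate of the $\ell_0$-norm. A standard solver is the iteratively reweighted $\ell_1$ (IRL1) algorithm \cite{Candes2008}, also known as local linear approximation \cite{Zou2008}. It decreases the objective at each step, but in general it only finds a critical point \cite{Ochs2015}. The usual remedy is to run it from several initial values and keep the best output.

This paper concerns the piece-wise exponential (PiE) penalty $f_\sigma(t)=1-e^{-|t|/\sigma}$, $\sigma>0$ \cite{Bradley1998}. For $\lambda>0$ and a symmetric positive definite matrix $Q\in\bR^{n\times n}$, its proximal operator in the norm $\|x\|_Q=(x^TQx)^{1/2}$ is
\begin{equation}\label{prox}
\prox^Q_{\lambda f_\sigma}(\tau):=\arg\min_{x\in\bR^n}\Big\{\lambda\sum_{i=1}^nf_\sigma(x_i)+\frac12\|x-\tau\|_Q^2\Big\}.
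\end{equation}
Penalized least squares with a design $A$ of full column rank has this form, with $Q=A^TA$ and $\tau$ the least squares solution.

For $n=1$, the operator \eqref{prox} was expressed through the Lambert W function in \cite{LiuZhouLin}. Following the study of the log-sum penalty by Prater-Bennette, Shen, and Tripp \cite{Prater2022}, Lin, Li, and Liu \cite{LinLiLiu} determined the limit of scalar IRL1 from every initial value. In particular, one of the initial values $0$ and $\tau$ always succeeds. These amount to starting with the largest weight and with zero weight, so the two initial weights do not depend on the data $\tau$.

For coupled variables, the closest results that we know are statistical. Fan, Xue, and Zou \cite{Fan2014} showed that, for folded concave penalties and under conditions on the design and the signal, a Lasso initial value leads to the oracle estimator. Zhang, Wainwright, and Jordan \cite{Zhang2017} constructed high-dimensional designs on which a local descent method with a Gaussian initial value has a suboptimal prediction error. Neither result says what the best list of initial values can achieve for a fixed design. We therefore ask:
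\begin{quote}
Given $Q$, how many initial weights are needed so that, for every $\tau$, at least one of them leads IRL1 to the minimum in \eqref{prox}, or to within $\eps$ of it?
\end{quote}
We have not found this question in the literature. An elementary grid argument gives the bound $O(\eps^{-n/2})$, and one might expect a fine enough grid to work even for $\eps=0$. We prove that this is true for every $Q$ in dimension two, and that it fails in every higher dimension, for grids and for all other finite lists. We also find the exact worst-case cost of uniformly random restarts, and construct lists that improve on it by a factor of order $1/\eps$.

Section \ref{Sec2} collects the known facts that we use. Section \ref{Sec3} states the results for $n=2$ and $n\ge3$ as Theorems \ref{Th2} and \ref{Th3}, and gives the explicit list in Theorem \ref{ThList}. Section \ref{Sec4} contains the technical lemmas and the proofs of Theorems \ref{Th2} and \ref{Th3}. Section \ref{Sec5} concludes.

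\section{Existing results on IRL1 for $\prox^Q_{\lambda f_\sigma}$}\label{Sec2}

Measuring $x$ and $\tau$ in units of $\sigma$ and dividing the objective by $\lambda$ replaces $Q$ by $\frac{\sigma^2}{\lambda}Q$. Hence we take $\lambda=\sigma=1$ from now on. Absolute values, exponentials, logarithms, and inequalities of vectors are understood entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the unit coordinate vectors, and $q>0$ for the smallest eigenvalue of $Q$. Put
\begin{align*}
F(x)&:=\sum_{i=1}^n(1-e^{-|x_i|})+\frac12\|x-\tau\|_Q^2,\\
X(w)&:=\arg\min_{x\in\bR^n}\Big\{w^T|x|+\frac12\|x-\tau\|_Q^2\Big\},\qquad w\in[0,1]^n.
\end{align*}

\begin{algorithm}
\caption{IRL1 in the norm $\|\cdot\|_Q$}\label{Alg}
{\bf Input} $Q$, $\tau\in\bR^n$, and an initial weight $w^{(0)}\in[0,1]^n$.
\begin{itemize}
\item[] {\bf for} $k=0,1,\dots$ {\bf do}
$$x^{(k+1)}=X(w^{(k)}),\qquad w^{(k+1)}=e^{-|x^{(k+1)}|}$$
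\item[] {\bf end for}
\end{itemize}
\end{algorithm}

An initial value $x^{(0)}$ enters Algorithm \ref{Alg} only through $w^{(0)}=e^{-|x^{(0)}|}$. We also allow zero weights; for example, $w^{(0)}=0$ gives $x^{(1)}=\tau$. The following properties are standard for majorization-minimization methods; see, e.g., \cite{Ochs2015}.

\begin{lemma}\label{Basic}
Let $\Delta(y,x):=\sum_i\big(e^{-|y_i|}-e^{-|x_i|}(1+|x_i|-|y_i|)\big)\ge0$.
\begin{itemize}
\item[{\bf(i)}] $X(w)$ is continuous in $(w,\tau,Q)$, and $\|X(w)-X(w')\|_Q^2\le\|w-w'\|^2/q$.
\item[{\bf(ii)}] If $x^+=X(e^{-|x|})$, then $F(x^+)+\frac12\|x^+-y\|_Q^2\le F(y)+\Delta(y,x)$ for all $y$.
\item[{\bf(iii)}] The iterates are bounded and $\{F(x^{(k)})\}_{k\ge1}$ is nonincreasing. Their cluster points, and all global minimizers of $F$, are fixed points of $x\mapsto X(e^{-|x|})$.
\item[{\bf(iv)}] If $x^*$ is a global minimizer and $w^*=e^{-|x^*|}$, then $F(X(w))\le F(x^*)+\|w-w^*\|^2/q$.
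\end{itemize}
\end{lemma}
\begin{proof}
The subproblem is $1$-strongly convex in $\|\cdot\|_Q$. This gives continuity and, for $x=X(w)$ and $x'=X(w')$, the bound $\|x-x'\|_Q^2\le(w-w')^T(|x'|-|x|)$, which implies (i). For $w=e^{-|x|}$, the objective of the subproblem is $F+\Delta(\cdot,x)$ up to a constant, so (ii) holds. Statement (iii) follows from (i) and from (ii) with $y=x$. Finally, for $x=X(w)$, concavity of the penalty in $|x|$ and optimality of $x$ give $F(x)-F(x^*)\le(w^*-w)^T(|x|-|x^*|)$. Since $x^*=X(w^*)$, (iv) follows from (i).
\end{proof}

For $\eps\ge0$, define the Borel set of successful initial weights
$$
G(\tau,\eps):=\Big\{w^{(0)}\in[0,1]^n:\ \lim_{k\to\infty}F(x^{(k)})\le\min F+\eps\Big\}.
$$
Thus $w^{(0)}\in G(\tau,0)$ means that every cluster point of the iterates belongs to the set \eqref{prox}. Let $N_Q(\eps)$ be the least size of a list of weights that meets $G(\tau,\eps)$ for every $\tau\in\bR^n$. By Lemma \ref{Basic}, $G(\tau,\eps)$ contains all weights within $\sqrt{q\eps}$ of $w^*$. This is the grid bound $N_Q(\eps)=O(\eps^{-n/2})$. Here and below, implied constants depend on $Q$.

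In this notation, the scalar results read as follows.

\begin{lemma}{\rm\cite[Theorems 3.3, 3.4, and 3.8]{LinLiLiu}}\label{Scalar}
Let $n=1$. If $Q\ge1$, then $G(\tau,0)=[0,1]$ for all $\tau$. If $Q<1$, then $\{0,1\}$ meets $G(\tau,0)$ for all $\tau$, and one particular weight belongs to $G(\tau,0)$ for all but one value of $|\tau|$.
\end{lemma}

Consequently, for diagonal $Q$ we have $N_Q(0)\le2^n$, and a single initial value serves almost all data.

\section{Analysis of restarted IRL1 for computing $\prox^Q_{\lambda f_\sigma}$}\label{Sec3}

\subsection{Comparing the best IRL1 solution with $\prox^Q_{\lambda f_\sigma}$}

Let $\Gamma_j:=(2^{-j}\mathbb Z\cap[0,1])^n$ be the dyadic grid of weights. Our two main theorems locate the dimension at which finite lists stop working. Both are proved in Section \ref{Sec4}.

\begin{theorem}\label{Th2}
Let $n=2$. For every $Q$ there is $j$ such that $\Gamma_j$ meets $G(\tau,0)$ for all $\tau\in\bR^2$. In particular, $N_Q(0)<\infty$.
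\end{theorem}

In higher dimensions, the successful weights can be confined to a small shell whose radius is set by the data. For $n\ge4$, the data also move its center.

\begin{theorem}\label{Th3}
Let $n\ge3$. Every neighborhood of the identity contains a nonempty open set $\mathcal Q$ of symmetric positive definite matrices with the following property. There are a nonempty relatively open set $\mathcal P\subseteq\{1\}^3\times(0,1)^{n-3}$, a nonempty open set $\mathcal B\subseteq\bR^n$, and constants $c,\rho_0>0$, $R>1$ such that, for all $Q\in\mathcal Q$, $p\in\mathcal P$, $b\in\mathcal B$, and $0<\rho\le\rho_0$, the data
\begin{equation}\label{data}
\tau=-\ln p+Q^{-1}(p+\rho b)
\end{equation}
satisfy
\begin{equation}\label{shell}
G(\tau,c\rho^2)\subseteq\big\{w:\ \rho/R\le\|w-p\|\le R\rho\big\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{Cor}
Let $n\ge3$ and $Q\in\mathcal Q$. Put $h(\eps)=\ln(1/\eps)$ if $n=3$, and $h(\eps)=\eps^{-(n-3)/2}$ if $n\ge4$. There is $C>0$ such that the following hold for all small $\eps>0$.
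\begin{itemize}
\item[{\bf(i)}] Every list of fewer than $h(\eps)/C$ weights misses $G(\tau,\eps)$ for a nonempty open set of $\tau$. Hence $N_Q(\eps)\ge h(\eps)/C$, and no finite list meets $G(\tau,0)$ for almost all $\tau$.
\item[{\bf(ii)}] Every probability distribution $\mathbb P$ of the initial weight satisfies
$$\inf_\tau\mathbb P(G(\tau,\eps))\le C/h(\eps).$$
\item[{\bf(iii)}] For the uniform distribution, $\eps^{n/2}/C\le\inf_\tau\mathbb P(G(\tau,\eps))\le C\eps^{n/2}$.
\end{itemize}
\end{corollary}
\begin{proof}
Fix $p$ and $\rho\le\rho_0$ with $c\rho^2\ge\eps$. As $b$ varies, \eqref{data} runs through an open set of data for which $G(\tau,\eps)$ lies in the shell \eqref{shell}. There are at least $h(\eps)/C$ pairwise disjoint shells of this kind. For $n=3$, take $\rho=\rho_0(2R^2)^{-j}$ for all $j\ge0$ with $c\rho^2\ge\eps$. For $n\ge4$, take $\rho=\sqrt{\eps/c}$ and a maximal $3R\rho$-separated set of centers in $\mathcal P$. A shorter list misses one of the shells, and one of the shells has probability at most $C/h(\eps)$. This proves (i) and (ii). The upper bound in (iii) is the volume of a shell with $\rho=\sqrt{\eps/c}$. The lower bound follows from Lemma \ref{Basic} (iii) and (iv).
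\end{proof}

By (iii), uniformly random restarts need of order $\eps^{-n/2}$ trials on the worst data. By Lemma \ref{Basic} (iv), the same order is achieved when each run is stopped after its first step.

\begin{remark}
The matrix $Q=I$ corresponds to $\lambda=\sigma^2$ in the Euclidean norm, where every initial value succeeds by Lemma \ref{Scalar}. Thus an arbitrarily weak coupling can change $N_Q(0)$ from $1$ to $\infty$. It also defeats all $2^n$ coordinatewise choices $x_i^{(0)}\in\{0,\tau_i\}$ suggested by the scalar rule of \cite{LinLiLiu}. Indeed, let $n=3$ and let $\tau$ be given by \eqref{data}, with $Q$ close to $I$ and $\rho$ small. Then $p=(1,1,1)$ and all $\tau_i\ge\frac12$. So $w^{(0)}$ either equals $p$ or stays a fixed distance from it, and both possibilities are excluded by \eqref{shell}.
\end{remark}

\subsection{Choices of initial values}

A well-placed list does better than uniform sampling, because a fine grid is needed only near a set of codimension two. Let $\psi(w)$ be the smallest eigenvalue of $Q-\diag(w)$. For $t\ge0$, let $Z(t)$ consist of those $w\in[0,1]^n$ for which
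\begin{itemize}
\item at least two entries of $w$ are $\ge1-t$, or
\item at least one entry of $w$ is $\ge1-t$, and $|\psi(w)|\le t$.
\end{itemize}

\begin{theorem}\label{ThList}
Let $n\ge3$ and $0<\eps\le1$. Let $m\ge0$ be the least integer with $n4^{-m}\le q\eps$, and put
$$
L_\eps:=\bigcup_{j=0}^m\big(\Gamma_j\cap Z(M2^{-j})\big),\qquad M:=1+36\sqrt n/q.
$$
\begin{itemize}
\item[{\bf(i)}] $L_\eps$ meets $G(\tau,\eps)$ for every $\tau\in\bR^n$.
\item[{\bf(ii)}] If $Qe_i\ne e_i$ for all $i$, then $L_\eps$ has $O(\eps^{-(n-2)/2})$ elements.
\item[{\bf(iii)}] $N_Q(\eps)=O(\eps^{-(n-2)/2})$ for every $Q$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $x^*$ be a global minimizer and $w^*=e^{-|x^*|}$. Lemma \ref{Radius} below provides $r^*\ge0$ such that $w^*\in Z(r^*)$ and all weights within $qr^*/18$ of $w^*$ belong to $G(\tau,0)$. Let $j$ be the least index in $\{0,\dots,m\}$ with $\sqrt n2^{-j}\le qr^*/18$, and let $j=m$ if there is none. Choose $w\in\Gamma_j$ with $\|w-w^*\|_\infty\le2^{-j}$. If such an index exists, then $w\in G(\tau,0)$. Otherwise $w\in G(\tau,\eps)$ by Lemma \ref{Basic} (iv).

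If $j\ge1$, then $r^*<36\sqrt n2^{-j}/q$. Since $\psi$ is $1$-Lipschitz in $\|\cdot\|_\infty$, we get $w\in Z(r^*+2^{-j})\subseteq Z(M2^{-j})$. If $j=0$, then $w\in Z(M)=[0,1]^n$. In both cases $w\in L_\eps$.

(ii) It suffices to show that $\Gamma_j\cap Z(t)$ has $O(2^{j(n-2)})$ points for $t=M2^{-j}$ and large $j$. This is clear for the points with two entries $\ge1-t$. Up to relabeling, it remains to count the grid points in
$$E_t:=\{w\in[0,1]^n:\ w_1\ge1-t,\ |\psi(w)|\le t\}.$$
For $w\in E_t$, let $v$ be a unit eigenvector of $Q-\diag(w)$ for $\psi(w)$. There is $c_0>0$ such that $1-v_1^2\ge c_0$ whenever $t$ is small, since otherwise a passage to the limit would give $Qe_1=e_1$. With $u=(0,1,\dots,1)^T$ and $\theta\ge0$, testing against $v$ yields
$$\psi(w+\theta u)\le t-c_0\theta.$$
So each line parallel to $u$ contains at most $1+2M/c_0$ points of $\Gamma_j\cap E_t$. Such a line is determined by $w_1$ and the differences $w_i-w_2$, $i\ge3$. Hence at most $(M+1)(2^{j+1}+1)^{n-2}$ lines occur.

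(iii) If $Qe_i=e_i$, then the $i$-th coordinate decouples, and every initial weight succeeds in it by Lemma \ref{Scalar}. Delete all such coordinates. Then apply (i) and (ii) if at least three coordinates remain, and Theorem \ref{Th2} or Lemma \ref{Scalar} otherwise.
\end{proof}

\section{Proof of Theorems \ref{Th2} and \ref{Th3}}\label{Sec4}

The first three lemmas estimate the basin of a global minimizer. The next three analyze the matrices of Theorem \ref{Th3}.

Fix $\tau$ and a global minimizer $x^*$ of $F$, and put
$$
w^*=e^{-|x^*|},\qquad H=Q-\diag(w^*),\qquad \Phi(d)=F(x^*+d)-F(x^*)\ge0.
$$
Let $\ell(d)\ge0$ be the directional derivative of $F$ at $x^*$ in the direction $d$. By first-order optimality, $\ell(d)$ depends only on those $d_i$ for which $x_i^*=0$. By second-order optimality, $d^THd\ge0$ whenever all these $d_i$ vanish. We call $d$ {\em safe} if
$$
\Delta(x^*,x^*+d)\le\tfrac12\|d\|_Q^2+\tfrac12\Phi(d).
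$$

\begin{lemma}\label{Lyap}
Let $r>0$, $\|w^{(0)}-w^*\|\le qr/2$, and $d^{(k)}=x^{(k)}-x^*$. Suppose that, for each $k\ge1$, the vector $d^{(k)}$ is safe provided that $\|d^{(1)}\|,\dots,\|d^{(k)}\|\le r$. Then $w^{(0)}\in G(\tau,0)$.
\end{lemma}
\begin{proof}
Let $V_k=\Phi(d^{(k)})+\frac12\|d^{(k)}\|_Q^2$. By Lemma \ref{Basic} (i) and (iv),
$$V_1\le\frac{3}{2q}\|w^{(0)}-w^*\|^2\le\frac{qr^2}{2}.$$
If $V_1,\dots,V_k\le qr^2/2$, then $d^{(1)},\dots,d^{(k)}$ have norm at most $r$, so $d^{(k)}$ is safe. Lemma \ref{Basic} (ii) with $y=x^*$ then gives $V_{k+1}\le V_k-\frac12\Phi(d^{(k)})$. By induction this holds for all $k$, and therefore $\Phi(d^{(k)})\to0$.
\end{proof}

Part (ii) of the next lemma derives from global optimality an inequality akin to star-convexity \cite{Nesterov2006}. It needs no positive lower bound on the curvature.

\begin{lemma}\label{Safe}
A vector $d$ is safe in each of the following cases.
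\begin{itemize}
\item[{\bf(i)}] $\sum_i\max\{w_i^*,e^{-|x_i^*+d_i|}\}\,d_i^2\le\|d\|_Q^2$.
\item[{\bf(ii)}] $x_i^*(x_i^*+3d_i)\ge0$ for all $i$, and $d^THd\ge-\frac23\ell(d)$.
\end{itemize}
\end{lemma}
\begin{proof}
By Taylor's formula, $2\Delta(x^*,x^*+d)$ is at most the sum in (i). This settles the first case.

In the second case, $|x^*+\theta d|=|x^*|+\theta\delta$ for $0\le\theta\le3$, where $\delta_i=\pm d_i$. Write $e^{-t}=1-t+t^2\kappa(t)$, where $\kappa(t)=\int_0^1(1-u)e^{-ut}\,du$ is convex. On $[0,3]$ we have
$$
\Phi(\theta d)=\theta\ell(d)+\theta^2g(\theta),\qquad g(\theta):=\frac12\|d\|_Q^2-\sum_iw_i^*\delta_i^2\kappa(\theta\delta_i).
$$
The function $g$ is concave, and $g(0)=\frac12d^THd\ge-\ell(d)/3$. Also $g(3)\ge-\ell(d)/3$, because $\Phi(3d)\ge0$. Hence $g\ge-\ell(d)/3$ on $[0,3]$, and in particular $\Phi(d)\ge\frac23\ell(d)$. The identity $1-(1+t)e^{-t}=t^2(\kappa(t)+t\kappa'(t))$ and concavity now give
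$$
\Delta(x^*,x^*+d)-\tfrac12\|d\|_Q^2=-g(1)-g'(1)\le-g(2)\le\tfrac13\ell(d)\le\tfrac12\Phi(d).
$$
\end{proof}

\begin{lemma}\label{Radius}
Let $n\ge2$, $\gamma=\psi(w^*)$, and $s=\min\big(\{1\}\cup\{|x_i^*|:x_i^*\ne0\}\big)$. Put
$$
r^*=\begin{cases}\max\{s,\gamma\},&\text{if $x^*$ has no zero entry},\\
\min\{s,|\gamma|\},&\text{if $x^*$ has exactly one zero entry},\\
0,&\text{otherwise}.\end{cases}
$$
Then $w^*\in Z(r^*)$, and every weight within $qr^*/18$ of $w^*$ belongs to $G(\tau,0)$.
\end{lemma}
\begin{proof}
If $x^*\neq0$, some index in its support has $w_i^*\ge1-s$. If $x^*$ has no zero entry, then $\gamma\ge0$. These two facts give $w^*\in Z(r^*)$. The second assertion is trivial for $r^*=0$. For $r^*>0$, by Lemma \ref{Lyap} it suffices to show that every $d$ with $\|d\|\le r^*/9$ is safe.

{\bf Case 1: $\gamma\ge0$.} All $d$ with $\|d\|\le s/3$ are safe by Lemma \ref{Safe} (ii). All $d$ with $\|d\|\le\gamma$ are safe by Lemma \ref{Safe} (i), since $e^{-|x_i^*+d_i|}\le w_i^*+\gamma$.

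{\bf Case 2: $\gamma<0$.} Then $x^*$ has exactly one zero entry, say $x_1^*=0$, and $r^*=\min\{s,|\gamma|\}$. The sign condition of Lemma \ref{Safe} (ii) holds, and so does the other condition if $d_1=0$. Let $d_1\ne0$, and let $v$ be a unit eigenvector of $H$ for $\gamma$. Second-order optimality forces $v_1\ne0$. Choose the sign of $v$ so that $t:=d_1/v_1>0$. Then $\ell(d)=t\ell(v)$. Since the first entry of $d-tv$ vanishes,
$$
0\le(d-tv)^TH(d-tv)\le d^THd+2t|\gamma|\,\|d\|.
$$
For $0\le\theta\le s$, Taylor's formula gives
$$0\le\Phi(\theta v)\le\theta\ell(v)-\tfrac12|\gamma|\theta^2+\tfrac16\theta^3.$$
Taking $\theta=r^*$, we get $\ell(v)\ge|\gamma|r^*/3$. Therefore $d^THd\ge-6\ell(d)\|d\|/r^*\ge-\frac23\ell(d)$, and $d$ is safe.
\end{proof}

We turn to the construction for $n\ge3$. Choose $\eta\in(0,\frac18)$ small, put $\beta=\eta^4$, and then choose $a>0$ small in terms of $\eta$ and $n$. Let $\bar Q=I+B$, where $B$ is symmetric and its nonzero entries on and above the diagonal are
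\begin{gather*}
B_{11}=2\beta,\quad B_{12}=B_{22}=\eta,\quad B_{13}=-a^2,\quad B_{23}=-a,\quad B_{33}=\beta,\\
B_{1i}=a,\quad B_{2i}=-a,\quad B_{ii}=\eta\qquad(4\le i\le n).
\end{gather*}
Thus $\bar Q$ can be made as close to $I$ as we wish. Let
$$\bar p=(1,1,1,\tfrac14,\dots,\tfrac1n)^T,\qquad\bar b=(\tfrac\eta2,1,0,\dots,0)^T,$$
where $\bar p=(1,1,1)^T$ if $n=3$.

The mechanism is as follows. Coordinates $1$ and $2$ compete, and reaching the minimum requires coordinate $1$. Both feed coordinate $3$, which decays most slowly and favors coordinate $2$. A run that starts far away therefore arrives with coordinate $1$ switched off.

Below, $(Q,p,b)$ is near $(\bar Q,\bar p,\bar b)$ with $p_1=p_2=p_3=1$, the number $\rho\ge0$ is small, and $\tau$ is given by \eqref{data}. Put $x^p=-\ln p$ and $J=\{2,\dots,n\}$. Let $Q_J$ be the principal submatrix of $Q$ on $J$, and define
\begin{gather*}
K=\{z\in\bR^n:z_1,z_2,z_3\ge0\},\qquad \pi=Q_J^{-1}(Q_{i1})_{i\in J},\\
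\Omega_Q=\{y\in\bR^n:\ Q_J^{-1}y_J>0,\ y_1<\pi^Ty_J\}.
\end{gather*}
The set $\Omega_Q$ is an open convex cone.

\begin{lemma}\label{Props}
The following hold for all $(Q,p,b,\rho)$ near $(\bar Q,\bar p,\bar b,0)$.
\begin{itemize}
\item[{\bf(i)}] $X(w)\ge0$ for all $w\in[0,1]^n$.
\item[{\bf(ii)}] $\|z\|_Q>\|z\|$ for all $z\in K\setminus\{0\}$, and $Q_J-I$ is positive definite.
\item[{\bf(iii)}] $\Omega_Q$ contains $b$ and every $y$ with $y_1=0$ and $y_J>0$.
\item[{\bf(iv)}] $b_1>0$ and $b_1^2/(Q_{11}-1)>b_J^T(Q_J-I)^{-1}b_J$.
\end{itemize}
\end{lemma}
\begin{proof}
The $i$-th entry of $x=X(w)$ is obtained by soft thresholding
$$\tau_i-Q_{ii}^{-1}\sum_{j\ne i}Q_{ij}(x_j-\tau_j).$$
We have $\|x-\tau\|\le\sqrt n/q$ and $p_i-\ln p_i\ge1$. So this number is positive when $Q$ is close to $I$ and $\rho$ is small, which proves (i).

The remaining statements follow from strict inequalities, which we check at $(\bar Q,\bar b)$. For $a=0$ we have $z^TBz\ge\beta\|z\|^2$ both on $K$ and on $\{z_1=0\}$. This gives (ii) for small $a$.

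The matrix $\bar Q_J$ is positive definite and irreducible, with nonpositive off-diagonal entries, so its inverse has positive entries \cite{Varga2000}. As $a\to0$, we have $\pi_2\to\eta/(1+\eta)>\eta/2$. Moreover,
$$(1+\beta)\pi_3=a\pi_2-a^2,\qquad(1+\eta)\pi_i=a\pi_2+a\quad(i\ge4).$$
Hence $\pi>0$ and $\bar b_1<\pi_2$ for small $a$, which gives (iii). In (iv), the left side equals $1/(8\eta^2)$, and the right side tends to $1/\eta$ as $a\to0$.
\end{proof}

By Lemma \ref{Props} (i) and \eqref{data}, one step of the algorithm takes the form
\begin{equation}\label{step}
X(w)=x^p+\arg\min_{z\ge-x^p}\Big\{\frac12\|z\|_Q^2-y^Tz\Big\},\qquad y=p-w+\rho b.
\end{equation}
We write $y^{(k)}=p-w^{(k)}+\rho b$. Note that $p-w\in K$ for every weight $w$. The feasible set in \eqref{step} is contained in $K$ and coincides with $K$ near the origin.

\begin{lemma}\label{Trap}
There is $c>0$ such that the following holds for all $(Q,p,b,\rho)$ near $(\bar Q,\bar p,\bar b,0)$ with $\rho>0$. If $y^{(k)}\in\Omega_Q$ for some $k\ge0$, then $w^{(0)}\notin G(\tau,c\rho^2)$.
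\end{lemma}
\begin{proof}
Let $y=y^{(k)}\in\Omega_Q$, and put $z_1=0$, $z_J=Q_J^{-1}y_J>0$. Then $(Qz-y)_J=0$ and $(Qz-y)_1=\pi^Ty_J-y_1>0$, so $z$ is the minimizer in \eqref{step}. The vector $p-w^{(k+1)}$ has first entry zero and all other entries positive. By Lemma \ref{Props} (iii), $y^{(k+1)}\in\Omega_Q$. Hence all later iterates have the form $x^p+z$ with $z_1=0$ and $z\ge0$.

For any $z\ge0$,
$$
F(x^p+z)-F(x^p)=\frac12\|z\|_Q^2-\rho b^Tz-\sum_ip_i(e^{-z_i}-1+z_i),
$$
and the last sum is at most $\frac12\|z\|^2$. If $z_1=0$, the right side is therefore at least $-\frac12\rho^2b_J^T(Q_J-I)^{-1}b_J$. At $z=\rho b_1e_1/(Q_{11}-1)$, it equals $-\frac12\rho^2b_1^2/(Q_{11}-1)+O(\rho^3)$. By Lemma \ref{Props} (iv), the difference exceeds $c\rho^2$ for some $c>0$, uniformly on a small neighborhood.
\end{proof}

Near $x^p$, the algorithm is approximated by a cone-projected power iteration. Such iterations and the associated cone-constrained eigenvalue problems are studied in \cite{Pinto2009,Yi2020}, and the Rayleigh quotient argument below is the usual one for them. Define
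$$
\Pi_Q(y):=\arg\min_{z\in K}\Big\{\frac12\|z\|_Q^2-y^Tz\Big\},\qquad D:=\diag(\bar p),\qquad S(y):=D\,\Pi_{\bar Q}(y).
$$
The map $\Pi_Q(y)$ is continuous in $(Q,y)$ and positively homogeneous in $y$. It is nonzero for $y\in K\setminus\{0\}$, because small positive multiples of $y$ give a negative value.

\begin{lemma}\label{Power}
For every $y\in K\setminus\{0\}$ there is $k$ with $S^k(y)\in\Omega_{\bar Q}$.
\end{lemma}
\begin{proof}
Write $Q=\bar Q$ and $z^{(k)}=D^{-1}S^k(y)\in K\setminus\{0\}$. This sequence is generated by the map $z\mapsto z^+=\Pi_Q(Dz)$. Optimality gives $\|z\|_D^2\le z^TQz^+$ and $\|z^+\|_Q^2=z^TDz^+$. By the Cauchy--Schwarz inequality,
$$
\frac{\|z\|_D}{\|z\|_Q}\le\frac{\|z^+\|_Q}{\|z\|_D}\le\frac{\|z^+\|_D}{\|z^+\|_Q},
$$
and equality throughout forces $z^+$ to be a positive multiple of $z$. The ratios $\|z^{(k)}\|_D/\|z^{(k)}\|_Q$ are thus nondecreasing and bounded. By continuity, equality holds at any cluster point $z$ of $z^{(k)}/\|z^{(k)}\|$. So $z^+=z/\nu$ for some $\nu>0$.

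Consequently, $\xi=(Q-\nu D)z$ satisfies $\xi_i\ge0$ and $\xi_iz_i=0$ for $i\le3$, and $\xi_i=0$ for $i\ge4$. With $\mu=\nu-1>-1$ and $u=\sum_{i\ge4}z_i$, its entries are
\begin{align*}
\xi_1&=(2\beta-\mu)z_1+\eta z_2-a^2z_3+au,\\
\xi_2&=\eta z_1+(\eta-\mu)z_2-az_3-au,\\
\xi_3&=(\beta-\mu)z_3-a^2z_1-az_2,\\
\xi_i&=(1+\eta-\nu/i)z_i+a(z_1-z_2)\qquad(i\ge4).
\end{align*}
Suppose that $z_1=z_2=0$. Then $\xi_1,\xi_2\ge0$ give $z_3=0$ and $u=0$. At most one of the numbers $1+\eta-\nu/i$ vanishes, so at most one $z_i$ with $i\ge4$ is nonzero. Together with $u=0$, this gives $z=0$, which is impossible.

Hence $z_1+z_2>0$, and $\xi_3\ge0$ yields $z_3>0$ and $\mu<\beta$. For $i\ge4$ we then have $1+\eta-\nu/i\ge\frac12$, so
\begin{equation}\label{zi}
z_i=\frac{a(z_2-z_1)}{1+\eta-\nu/i},\qquad|au|\le2na^2(z_1+z_2).
\end{equation}
If $z_1>0$, then $\xi_1=0$ and $\xi_2\ge0$ give
$$
(\beta-2na^2)(z_1+z_2)\le a^2z_3\le a(2+2na^2)(z_1+z_2),
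$$
which is false for small $a$. Thus $z_1=0$, and $z_J>0$ by \eqref{zi}. Lemma \ref{Props} (iii) shows that $Dz\in\Omega_Q$. Since $\Omega_Q$ is an open cone, it contains $Dz^{(k)}=S^k(y)$ for some $k$.
\end{proof}

We now prove the two theorems.

\bigskip
\noindent{\bf Proof of Theorem \ref{Th2}.}
If $q\ge1$, every $d$ is safe by Lemma \ref{Safe} (i), and every weight succeeds by Lemma \ref{Lyap} with $r$ large. Let $q<1$. Let $r>0$ be the smallest of the numbers
$$
\frac q3\ln\frac1q,\qquad\frac q{\|Q\|},\qquad\frac13\ln\frac1{Q_{ii}}\quad\text{for those $i$ with $Q_{ii}<1$},
$$
and choose $j$ with $\sqrt2\,2^{-j}\le qr/2$.

Fix $\tau$ and a global minimizer $x^*$. If $x^*=0$, the weight $(1,1)$ succeeds. Otherwise, changing signs and swapping the coordinates, which affects neither $r$ nor $\Gamma_j$, we may assume that $x_1^*\ge x_2^*\ge0$ and $x_1^*>0$. We obtain $w^{(0)}\in\Gamma_j$ by rounding each entry of $w^*$ in a suitable direction, and verify the hypothesis of Lemma \ref{Lyap}. So suppose that $\|d^{(1)}\|,\dots,\|d^{(k)}\|\le r$. Then $w^{(0)},\dots,w^{(k)}$ all lie within $r$ of $w^*$.

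{\bf Case 1: $x_2^*>0$.} Here $H$ is positive semidefinite, so $q\ge w_1^*$, that is, $x_1^*\ge\ln(1/q)$. Choose $\omega\in\{\pm1\}$ with $\omega Q_{12}\le0$. The quadrant
$$\mathcal C=\{d:\ \omega d_1\ge0,\ d_2\ge0\}$$
is mapped into itself by $Q^{-1}$. Round so that $w^*-w^{(0)}\in\mathcal C$.

Suppose that $w^*-w\in\mathcal C$ and $\|w^*-w\|\le r$. Then $d=Q^{-1}(w^*-w)$ lies in $\mathcal C$ and has norm at most $r/q\le x_1^*/3$. Hence $x^*+3d\ge0$ and $x^*+d>0$. Since $Q(x^*+d-\tau)+w=0$, we have $X(w)=x^*+d$. The vector $w^*-e^{-X(w)}$ has the same signs as $d$, so it lies in $\mathcal C$ again. By induction, $x^*+3d^{(k)}\ge0$, and $d^{(k)}$ is safe by Lemma \ref{Safe} (ii).

{\bf Case 2: $x_2^*=0$.} The function $\chi(t)=(Q(te_1-\tau))_2$ is affine with slope $Q_{12}$, and optimality gives $|\chi(x_1^*)|\le1$. So there is $\omega\in\{\pm1\}$ such that $|\chi|\le1$ between $x_1^*$ and $x_1^*+\omega/\|Q\|$. Take $w_2^{(0)}=1$, and round so that $\omega(w_1^*-w_1^{(0)})\ge0$.

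Suppose that $w_2=1$ and $0\le\omega(w_1^*-w_1)\le r$. The minimizer of the subproblem on the first axis is $te_1$, where
$$t=\max\{0,\ x_1^*+(w_1^*-w_1)/Q_{11}\}.$$
Since $r/Q_{11}\le1/\|Q\|$, we have $|\chi(t)|\le1$, and so $X(w)=te_1$. The next weight again satisfies $w_2=1$ and $\omega(w_1^*-w_1)\ge0$. By induction, $d_2^{(k)}=0$. If $Q_{11}\ge1$, then $d^{(k)}$ is safe by Lemma \ref{Safe} (i). If $Q_{11}<1$, then $H_{11}\ge0$ gives $x_1^*\ge\ln(1/Q_{11})\ge3r$, and $d^{(k)}$ is safe by Lemma \ref{Safe} (ii).

In both cases, Lemma \ref{Lyap} gives $w^{(0)}\in G(\tau,0)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{Th3}.}
Take $c$ from Lemma \ref{Trap}. We claim that \eqref{shell} holds for sufficiently small neighborhoods $\mathcal Q,\mathcal P,\mathcal B$ of $\bar Q,\bar p,\bar b$, small $\rho_0$, and large $R$.

If not, there are $(Q_m,p_m,b_m,\rho_m)\to(\bar Q,\bar p,\bar b,0)$ with $\rho_m>0$, corresponding data $\tau_m$, and weights $w_m^{(0)}\in G(\tau_m,c\rho_m^2)$ such that $t_m:=\|p_m-w_m^{(0)}\|$ satisfies $t_m/\rho_m\to0$ or $t_m/\rho_m\to\infty$. By Lemma \ref{Trap}, for large $m$ we have
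\begin{equation}\label{avoid}
y_m^{(k)}\notin\Omega_{Q_m}\quad\text{for all }k\ge0.
\end{equation}
We contradict \eqref{avoid}, using that the condition $y\in\Omega_Q$ is open in $(Q,y)$ and invariant under positive scaling of $y$. After passing to a subsequence, $w_m^{(0)}$ converges to some weight $w^{(0)}$, and one of three cases occurs.

{\bf Case 1: $t_m/\rho_m\to0$.} Then $y_m^{(0)}/\rho_m\to\bar b\in\Omega_{\bar Q}$, contradicting \eqref{avoid}.

{\bf Case 2: $t_m/\rho_m\to\infty$ and $t_m\to0$.} Along a subsequence, $y_m^{(0)}/t_m$ tends to a unit vector $y\in K$. As long as $y_m^{(k)}$ is small, the minimizer in \eqref{step} is $\Pi_{Q_m}(y_m^{(k)})$, and so
$$
y_m^{(k+1)}=\diag(p_m)\,\Pi_{Q_m}(y_m^{(k)})+O(\|y_m^{(k)}\|^2)+\rho_mb_m.
$$
By induction, $y_m^{(k)}/t_m\to S^k(y)$ for each fixed $k$. Lemma \ref{Power} now contradicts \eqref{avoid}.

{\bf Case 3: $w^{(0)}\ne\bar p$.} Run the algorithm from $w^{(0)}$ with the limiting parameters $Q=\bar Q$, $p=\bar p$, $\rho=0$, and call its weights $w^{(k)}$. Let $x=x^p+z\ge0$ be a fixed point of this iteration. Optimality in \eqref{step}, tested against the feasible point $0$, gives
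$$\|z\|_Q^2\le z^T(e^{-x^p}-e^{-x})\le\|z\|^2.$$
So $z=0$ by Lemma \ref{Props} (ii), and Lemma \ref{Basic} (iii) shows that $w^{(k)}\to\bar p$.

This limit is not reached in finitely many steps. Indeed, if $y=\bar p-w\ne0$, then small positive multiples of $y$ are feasible in \eqref{step} and give a negative value. Hence $X(w)\ne x^p$, and the next weight differs from $\bar p$ because $X(w)\ge0$.

For each fixed $k$, continuity gives $w_m^{(k)}\to w^{(k)}\ne\bar p$, while $\rho_m\to0$. We can therefore choose increasing indices $m_k$ such that $t_k':=\|p_{m_k}-w_{m_k}^{(k)}\|$ satisfies $t_k'\to0$ and $t_k'/\rho_{m_k}\to\infty$. The runs restarted at $w_{m_k}^{(k)}$ still satisfy \eqref{avoid}, and they fall under Case 2. This contradiction completes the proof. \hfill$\Box$

\section{Conclusions}\label{Sec5}

For the PiE penalty, every positive definite $Q$ admits a finite list of initial weights that leads IRL1 to the proximal operator for all data if and only if $n\le2$. For $n\ge3$, the worst-case number of uniformly random restarts is exactly of order $\eps^{-n/2}$, while Theorem \ref{ThList} gives lists of size $O(\eps^{-(n-2)/2})$. These statements concern the worst data as $\eps\to0$, with constants depending on $Q$.

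We have not determined the exact growth of the shortest list. For the worst matrices, it lies between $\ln(1/\eps)$ and $\eps^{-1/2}$ when $n=3$, and between $\eps^{-(n-3)/2}$ and $\eps^{-(n-2)/2}$ when $n\ge4$.

\end{document}
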